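\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\op}{\bar p}
\newcommand{\ov}{\bar v}
\newcommand{\ve}{\varepsilon}
\newcommand{\kk}{\kappa}
\newcommand{\vt}{\vartheta}
\newcommand{\ph}{\varphi}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\ep}{\hfill$\triangle$\medskip}

\begin{document}
\begin{center}
{\bf SHARP H\"OLDER EXPONENTS FOR FULL STABILITY\\
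OF VARIATIONAL SYSTEMS WITH SEVERAL POTENTIALS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.}
Mordukhovich and Nghia characterized H\"olderian full stability, with exponent $1/2$, for variational systems formed by a smooth base mapping and one nonsmooth potential. This paper determines what remains of that exponent when each block of variables has its own potential, as in Nash equilibrium problems. Suppose that the potentials are Lipschitzian in the decision variable and the parameter, are convex in their own blocks, and generate a monotone operator. A Lipschitzian base and a common convex potential satisfying the basic constraint qualification may be added. Then a coderivative condition characterizes full stability in Hilbert spaces with exponent $1/3$, and with exponent $(1+\gamma)/(3+\gamma)$ if the partial gradients are $\gamma$-H\"older continuous. These exponents are sharp already for two strongly convex potentials in the plane. For $0<\gamma\le1$, every bounded real function with the latter H\"older exponent, on any metric space, occurs as a solution map. For strongly monotone systems on fixed convex sets with merely bounded potentials, the sharp uniform exponent is $1/4$. For extended-real-valued potentials, each satisfying the hypotheses of the one-potential theorem, no general modulus of continuity exists. Finally, linear relations among the potentials of strongly monotone systems restore the exponent $1/2$ exactly when they make all the potentials multiples of one function.\\[1ex]
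{\em Mathematics Subject Classification.} Primary 49J53; Secondary 47H05, 90C31, 91A10.\\[1ex]
{\em Key words and phrases.} Parametric variational systems, full stability, strong monotonicity, coderivatives, Nash equilibria, sharp H\"older exponents.}

\section{Introduction}

If a strongly convex function is changed by $\ve$ in the uniform norm, its minimizer moves by $O(\ve^{1/2})$. Mordukhovich and Nghia \cite{MN} established this square-root law for the {\em parametric variational systems}
\begin{equation}\label{one}
v\in f(x,p)+\partial_xg(x,p),
\end{equation}
where $x$ and $v$ belong to a Hilbert space $X$ and $p$ belongs to a metric space $(P,d)$. In their setting the base $f$ is smooth in $x$ and Lipschitzian in $p$. The potential $g$ is parametrically continuously prox-regular, and its epigraph depends on $p$ in a Lipschitz-like way. By \cite[Theorem~4.2]{MN}, a coderivative condition expressing local strong monotonicity is then equivalent to {\em H\"olderian full stability}, which includes H\"older continuity of solutions in $p$ with exponent $1/2$. Since $f$ need not be a gradient, the theorem reaches well beyond optimization.

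The goal of this paper is to find out how far that theorem extends to systems with {\em several potentials}. Let $X=X_1\times\dots\times X_m$, and consider
\begin{equation}\label{PVS}
v\in f(x,p)+\partial_xg(x,p)+H(x,p),\qquad
H(x,p):=\partial_{x_1}h_1(x,p)\times\dots\times\partial_{x_m}h_m(x,p).
\end{equation}
If $f=0$, $g$ is the indicator function of a product of convex sets, and each $h_i$ is convex in $x_i$, then \eqref{PVS} describes the Nash equilibria of the game with costs $h_i(x,p)-\la v_i,x_i\ra$. Monotonicity of $H$ has been a standard hypothesis for such games since Rosen \cite{Ros}. As with $g$ in \eqref{one}, we control the dependence on $p$ only through the {\em values} of the functions $h_i$.

We show that the square-root law fails for \eqref{PVS}. There are two locally Lipschitzian functions $h_1,h_2$ on $\R^2\times[0,1]$, both strongly convex in $x$, such that $H(\cdot,p)$ is strongly monotone uniformly in $p$ and the solution of $0\in H(x,p)$ is a nonzero constant vector times
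\[
p\sin(p^{-2}).
\]
The best H\"older exponent of this function is $1/3$. We also prove that nothing worse can happen for Lipschitzian potentials, and we find the exact exponent under stronger and weaker regularity assumptions. For strongly monotone $H$, with each $h_i$ convex in $x_i$, the results are as follows.
\begin{center}\small
\begin{tabular}{llll}
\hline
Regularity of $h_i$ in $x_i$ & Dependence on $p$ & Sharp exponent & Statements\\
\hline
$\gamma$-H\"older gradient, $0<\gamma\le1$ & Lipschitzian values & $(1+\gamma)/(3+\gamma)$ & \ref{global}, \ref{main}, \ref{real}\\
Lipschitzian & Lipschitzian values & $1/3$ & \ref{global}, \ref{main}, \ref{third}\\
bounded on a fixed convex set & Lipschitzian values & $1/4$ & \ref{global}, \ref{quarter}\\
extended-real-valued & Lipschitz-like epigraphs & no modulus & \ref{none}\\
\hline
\end{tabular}
\end{center}
The third row concerns estimates that are uniform over the whole class, and its example is infinite-dimensional. The other lower bounds are local and hold in the plane.

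The mechanism is as follows. Give both players a common cost shaped like a valley along the diagonal $x_1=x_2$, with walls of slope one and a rounded floor of width $w$. The curvature $1/w$ across the floor can absorb a shear of size $w^{-1/2}$ without loss of strong monotonicity. Such a shear creates a force $w^{1/2}$ {\em along} the valley, yet it comes from a zero-sum term of height only $w^{3/2}$. A single potential cannot do this, since a function that oscillates across the valley has its gradient pointing across the valley.

Let us place these results among earlier ones. Full stability originates with Levy, Poliquin and Rockafellar \cite{LPR}; its H\"olderian version for minimizers is due to \cite{MN0}, and \cite{BR} contains recent developments for minimizers. Square-root estimates go back at least to Attouch and Wets \cite{AW} for minimization and to Yen \cite{Yen} for variational inequalities. Mordukhovich, Nghia and Pham \cite{MNP} allow a nonsmooth base in \eqref{one} and keep the exponent $1/2$, but their base is itself Lipschitzian in all variables. Rockafellar \cite{R18} studies stability of Nash equilibria with smooth costs, and Qui and Wachsmuth \cite{QW} apply the theory of \cite{MN} to games with ${\cal C}^2$ costs. H\"older estimates for abstract equilibrium problems, as in \cite{AR}, assume strong monotonicity of a bifunction, which is a different hypothesis from that of $H$. We know of no earlier determination of the exponents below $1/2$ in the table.

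Our upper estimates average the potentials over small random displacements. This device is standard in derivative-free optimization \cite{FKM}, stochastic variational inequalities \cite{YNS}, and learning in games \cite{BLM}. In particular, \cite[Lemma~4]{DFR} bounds the displacement of an equilibrium caused by averaging a smooth game. The passage from coderivatives to full stability relies on \cite[Section~3]{MN} and, as in \cite{MNP}, on resolvents.

The paper proceeds as follows. Section~2 collects definitions and known facts. Section~3 compares two monotone systems whose potentials are uniformly close. Section~4 characterizes full stability of \eqref{PVS} when $g$ is convex in $x$. Section~5 contains the lower bounds, which are our main results. Section~6 identifies the linear relations among the potentials that restore the exponent $1/2$.

Throughout, $X_1,\dots,X_m$ are real Hilbert spaces and $\|x\|^2=\sum_i\|x_i\|^2$. We write $x=(x_i,x_{-i})$ to single out a block. The closed ball with center $x$ and radius $\rho$ is $\B_\rho(x)$, and $\delta_C$ is the indicator function of a set $C$.

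\section{Basic Definitions and Preliminary Material}

Given $\kk\ge0$, we call $T\colon X\rightrightarrows X$ {\em $\kk$-monotone} if
\begin{equation}\label{sm}
\la v_1-v_2,u_1-u_2\ra\ge\kk\|u_1-u_2\|^2
\end{equation}
for all $(u_1,v_1),(u_2,v_2)\in\gph T$. It is {\em hypomonotone} around a point of its graph if \eqref{sm} holds near that point with some possibly negative constant in place of $\kk$. For $\kk>0$, expanding the square gives
\begin{equation}\label{refl}
\la v,u\ra\ge\kk\|u\|^2\iff\|v-2\kk u\|\le\|v\|.
\end{equation}
The {\em regular coderivative} $\widehat D^*T(u,v)(y)$ at $(u,v)\in\gph T$ consists of those $z\in X$ for which
\[
\la z,u'-u\ra-\la y,v'-v\ra\le o\big(\|u'-u\|+\|v'-v\|\big),\qquad(u',v')\in\gph T.
\]
A {\em single-valued localization} of a set-valued mapping around a point of its graph is a function $V\to U$ whose graph is the part of the given graph lying in a neighborhood $V\times U$ of that point. We use the following parts of \cite[Lemma~3.3 and Theorem~3.4]{MN}.

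\begin{Proposition}{\bf (coderivatives and local strong monotonicity).}\label{MNprop}
Let $\gph T$ be locally closed around $(u,v)\in\gph T$, and let $\kk>0$. Consider the condition
\begin{equation}\label{pd0}
\la z,y\ra\ge\kk\|y\|^2\quad\mbox{for all }z\in\widehat D^*T(u',v')(y)\mbox{ and all }(u',v')\in\gph T\mbox{ near }(u,v).
\end{equation}

{\bf(i)} If $T$ is hypomonotone around $(u,v)$ and \eqref{pd0} holds, then \eqref{sm} holds for all pairs of points of $\gph T$ near $(u,v)$.

{\bf(ii)} If $T^{-1}$ has a single-valued localization $\vt$ around $(v,u)$ such that $I-2\kk\vt$ is nonexpansive, then \eqref{pd0} holds.
\end{Proposition}

We also need the following classical facts; see \cite{BC}. Every monotone operator has a maximal monotone extension. Continuous monotone mappings $X\to X$ and subdifferentials of proper lower semicontinuous (l.s.c.) convex functions are maximal monotone. The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other (Rockafellar). If $A$ is maximal monotone, then $(I+A)^{-1}$ is everywhere defined and nonexpansive (Minty). If $A$ is also $\kk$-monotone with $\kk>0$, then $A^{-1}$ is everywhere defined and single-valued.

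Let $g\colon X\times P\to(-\infty,\infty]$ be finite at $(\ox,\op)$, and write $g_p:=g(\cdot,p)$ and $\bar g:=g(\ox,\op)$. The {\em basic constraint qualification} (BCQ) at $(\ox,\op)$ means that $p\mapsto\epi g_p$ is Lipschitz-like around $(\op,(\ox,\bar g))$. Explicitly, there are $\nu,L>0$ such that, for $p,q$ near $\op$,
\begin{equation}\label{bcq}
\begin{gathered}
\|x-\ox\|\le\nu,\quad|\tau-\bar g|\le\nu,\quad g_p(x)\le\tau\\
\Longrightarrow\quad\exists\,x'\colon\ \|x'-x\|\le Ld(p,q),\quad g_q(x')\le\tau+Ld(p,q).
\end{gathered}
\end{equation}
Besides BCQ, \cite{MN} requires $g$ to be {\em parametrically continuously prox-regular} at $(\ox,\op)$ for a given $\hat v\in\partial g_{\op}(\ox)$. For an l.s.c.\ function convex in $x$, this just means that $g(x,p)\to\bar g$ whenever $(x,p,\zeta)\to(\ox,\op,\hat v)$ with $\zeta\in\partial g_p(x)$.

\begin{Definition}{\bf (monotone systems of potentials).}\label{sys}
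Let $C=C_1\times\dots\times C_m$ with nonempty convex sets $C_i\subset X_i$, and let $\kk\ge0$. A continuous mapping $h=(h_1,\dots,h_m)\colon C\to\R^m$ is a {\sc $\kk$-monotone system} on $C$ if each $h_i(\cdot,x_{-i})$ is convex and the operator
\[
H(x):=\big\{\xi\in X\,\big|\;h_i(x_i',x_{-i})\ge h_i(x)+\la\xi_i,x_i'-x_i\ra\mbox{ for all }x_i'\in C_i\mbox{ and all }i\big\},\quad x\in C,
\]
is $\kk$-monotone and has nonempty values on $C$.
\end{Definition}

Thus $v\in H(x)$ says that $x$ is a Nash equilibrium for the costs $h_i-\la v_i,x_i\ra$ and the strategy sets $C_i$. For $\gamma\in[0,1]$ and $M>0$, we measure the regularity of $h$ by the condition
\begin{equation}\label{S}
h_i(x_i+z,x_{-i})+h_i(x_i-z,x_{-i})-2h_i(x)\le M\|z\|^{1+\gamma}
\quad\mbox{for all }i,\ x\in C,\ x_i\pm z\in C_i.
\end{equation}
It holds with $\gamma=0$ if each $h_i$ is $(M/2)$-Lipschitzian in $x_i$. It holds with $\gamma>0$ and some $M$ if each $\nabla_{x_i}h_i$ is $\gamma$-H\"older continuous in $x_i$, uniformly in $x_{-i}$.

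\section{Quantitative Estimates for Monotone Systems}

In this section $h$ and $\tilde h$ are two $\kk$-monotone systems on the same set $C$, with operators $H$ and $\widetilde H$. We fix $\ve>0$ such that
\begin{equation}\label{eps}
|h_i(x)-\tilde h_i(x)|\le\ve\quad\mbox{for all }x\in C\mbox{ and }i=1,\dots,m.
\end{equation}

\begin{Theorem}{\bf (distance between equilibria).}\label{global}
Let $\kk>0$ and $v\in H(a)\cap\widetilde H(b)$.

{\bf(i)} If both systems satisfy \eqref{S}, then
\begin{equation}\label{est1}
\|a-b\|\le\sqrt m\,\bigg[3\Big(\frac{M\ve^{1+\gamma}}{\kk^{2+\gamma}}\Big)^{\frac1{3+\gamma}}+\Big(\frac{2\ve}\kk\Big)^{\frac12}\bigg].
\end{equation}

{\bf(ii)} If all the functions $h_i(\cdot,x_{-i})$ and $\tilde h_i(\cdot,x_{-i})$ have oscillation at most $B>0$ on $C_i$, then
\begin{equation}\label{est2}
\|a-b\|\le\sqrt m\,\bigg[3\Big(\frac{B\ve}{\kk^2}\Big)^{\frac14}+\Big(\frac{2\ve}\kk\Big)^{\frac12}\bigg].
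\end{equation}
\end{Theorem}

The proof rests on a monotonicity inequality between points of two {\em different} graphs. It allows $\kk=0$, which will be needed in Section~4.

\begin{Lemma}{\bf (approximate monotonicity between two systems).}\label{cross}
Let $\xi\in H(a)$, $\tilde\xi\in\widetilde H(b)$, $z:=b-a$, and $s_1,\dots,s_m\in(0,\frac12]$. Suppose that
\[
h_i(x_i+s_iz_i,x_{-i})+h_i(x_i-s_iz_i,x_{-i})-2h_i(x)\le\Delta_i
\quad\mbox{whenever }x\in C,\ x_i=\tfrac12(a_i+b_i),
\]
and that the same holds for $\tilde h_i$. Then
\begin{equation}\label{cr1}
\la\xi-\tilde\xi,a-b\ra\ge\kk\|z\|^2-\sum_{i=1}^m\Big(\frac\ve{s_i}+2\Delta_i\Big).
\end{equation}
In particular, if both systems satisfy \eqref{S}, then for every $w>0$
\begin{equation}\label{cr2}
\la\xi-\tilde\xi,a-b\ra\ge\kk\|z\|^2-2m\ve-\frac{\sqrt m\,\ve\|z\|}w-2mMw^{1+\gamma}.
\end{equation}
\end{Lemma}
\pf For $\tau\in[0,1]^m$ put $x(\tau):=(a_i+\tau_iz_i)_{i=1}^m\in C$. The function $\tau\mapsto h_i(x(\tau))$ is continuous on the cube and convex in $\tau_i$. Hence it is absolutely continuous in $\tau_i$, and its partial derivative $G_i$ in $\tau_i$ exists almost everywhere and is integrable over the cube. At an interior point where $G_i$ exists, every $\eta\in H(x(\tau))$ satisfies $\la\eta_i,z_i\ra=G_i(\tau)$. Define $\widetilde G_i$ similarly.

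Apply the monotonicity of $H$ at $x(\tau)$ and $a$, and that of $\widetilde H$ at $x(\tau)$ and $b$. For almost all $\tau$ this gives
\begin{align*}
\sum_i\tau_i\big(G_i(\tau)-\la\xi_i,z_i\ra\big)&\ge\kk\sum_i\tau_i^2\|z_i\|^2,\\
\sum_i(\tau_i-1)\big(\widetilde G_i(\tau)-\la\tilde\xi_i,z_i\ra\big)&\ge\kk\sum_i(1-\tau_i)^2\|z_i\|^2.
\end{align*}
Let $\tau_i=\frac12+r_i$, where the $r_i$ are independent and uniformly distributed on $[-s_i,s_i]$. Add the two inequalities, multiply by $2$, and take expectations. Since $\E r_i=0$ and $\tau_i^2+(1-\tau_i)^2\ge\frac12$, we obtain
\begin{equation}\label{cr3}
\la\xi-\tilde\xi,a-b\ra\ge\kk\|z\|^2-\sum_i\Big(\E[G_i-\widetilde G_i]+2\,\E\big[r_i(G_i+\widetilde G_i)\big]\Big).
\end{equation}
Integrating first in $r_i$ and using \eqref{eps} gives $\E[G_i-\widetilde G_i]\le\ve/s_i$. Next fix the other coordinates and regard $h_i(x(\tau))$ as a convex function $\phi$ of $r_i$. Integration by parts and Jensen's inequality yield
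\[
\frac1{2s_i}\int_{-s_i}^{s_i}r\phi'(r)\,dr
=\frac{\phi(s_i)+\phi(-s_i)}2-\frac1{2s_i}\int_{-s_i}^{s_i}\phi(r)\,dr
\le\frac{\phi(s_i)+\phi(-s_i)}2-\phi(0)\le\frac{\Delta_i}2.
\]
Thus $\E[r_iG_i]\le\Delta_i/2$, and likewise for $\widetilde G_i$. Now \eqref{cr3} gives \eqref{cr1}.

For \eqref{cr2}, take $s_i:=\min\{\frac12,w/\|z_i\|\}$ with $w/0:=\infty$. Then $1/s_i\le2+\|z_i\|/w$, and we may take $\Delta_i=Mw^{1+\gamma}$. It remains to use $\sum_i\|z_i\|\le\sqrt m\|z\|$.\ep

\noindent{\bf Proof of Theorem~\ref{global}.} Use the lemma with $\xi=\tilde\xi=v$, and put $r:=\|a-b\|/\sqrt m$. In case (i), \eqref{cr2} reads $\kk r^2\le\ve r/w+2Mw^{1+\gamma}+2\ve$. Therefore
\[
r\le\frac\ve{\kk w}+\Big(\frac{2Mw^{1+\gamma}}\kk\Big)^{1/2}+\Big(\frac{2\ve}\kk\Big)^{1/2}.
\]
For $w^{3+\gamma}=\ve^2/(\kk M)$, the first two terms add up to $(1+\sqrt2)(M\ve^{1+\gamma}/\kk^{2+\gamma})^{1/(3+\gamma)}$. This proves \eqref{est1}.

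In case (ii), convexity on the segment $[a_i,b_i]$ shows that a step $\pm s_iz_i$ from its midpoint increases the $i$th potential by at most $2s_iB$. So we may take $\Delta_i=4s_iB$. With $s_i:=\min\{\frac12,\sqrt{\ve/(8B)}\}$, inequality \eqref{cr1} gives $\kk r^2\le2\ve+2\sqrt{8B\ve}$, and \eqref{est2} follows.\ep

\section{Characterization of Full Stability with Several Potentials}

We now return to \eqref{PVS}. Put
\[
T_p(x):=f(x,p)+\partial g_p(x)+H(x,p),\qquad S(v,p):=\{x\mid v\in T_p(x)\},
\]
and fix $\ox\in S(\ov,\op)$. For $\alpha=\frac12$ and $\alpha=1$, the next notion is that of \cite[Definition~4.1]{MN}.

\begin{Definition}{\bf (full stability of a given order).}\label{fs}
The solution $\ox$ is {\sc fully stable of order} $\alpha>0$ with modulus $\kk>0$ if $S$ has a single-valued localization $\vt$ around $(\ov,\op,\ox)$ that satisfies, for some $\ell>0$ and throughout its domain,
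\begin{equation}\label{fsineq}
\big\|(v_1-v_2)-2\kk[\vt(v_1,p_1)-\vt(v_2,p_2)]\big\|\le\|v_1-v_2\|+\ell\,d(p_1,p_2)^\alpha.
\end{equation}
\end{Definition}

Our {\em standing assumptions} in this section involve a product $U$ of open balls around the points $\ox_i$, a neighborhood $Q$ of $\op$, and constants $L\ge1$ and $\gamma\in[0,1]$.\smallskip

{\bf(A1)} $\|f(x,p)-f(x',q)\|\le L(\|x-x'\|+d(p,q))$ on $U\times Q$.

{\bf(A2)} Each $g_p$, $p\in Q$, is l.s.c.\ and convex, and BCQ \eqref{bcq} holds for $p,q\in Q$.

{\bf(A3)} Each $h(\cdot,p)$, $p\in Q$, is a $0$-monotone system on $U$, and on $U\times Q$ we have
\[
|h_i(x_i,x_{-i},p)-h_i(x_i',x_{-i},q)|\le L\big(\|x_i-x_i'\|+d(p,q)\big).
\]

{\bf(A4)} The systems $h(\cdot,p)$, $p\in Q$, satisfy \eqref{S} on $U$ with a common constant $M$.\smallskip

\noindent For $\gamma=0$, (A4) follows from (A3). The base $f$ need not be monotone, so it can absorb any multiple of the identity. It is therefore enough that (A2) and (A3) hold after adding a multiple of $\|x\|^2$ to $g$ and of $\|x_i\|^2$ to $h_i$. Even so, (A2) is more restrictive than the prox-regularity allowed in \cite{MN}.

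\begin{Theorem}{\bf (coderivative characterization of full stability).}\label{main}
Under {\rm(A1)--(A4)}, let $\kk>0$ and $\alpha:=(1+\gamma)/(3+\gamma)$. The following are equivalent:

{\bf(i)} $\ox$ is fully stable of order $\alpha$ with modulus $\kk$.

{\bf(ii)} $\ox$ is fully stable of some positive order with modulus $\kk$.

{\bf(iii)} For all $(u,p,v)$ near $(\ox,\op,\ov)$ with $v\in T_p(u)$ we have
\begin{equation}\label{pd}
\la z,y\ra\ge\kk\|y\|^2\quad\mbox{whenever }z\in\widehat D^*T_p(u,v)(y),\ y\in X.
\end{equation}
In particular, under {\rm(A1)--(A3)} alone, {\rm(iii)} characterizes full stability of order $1/3$.
\end{Theorem}

We first obtain the H\"older estimate for a resolvent of $T_p$.

\begin{Lemma}{\bf (H\"older continuity of resolvents).}\label{res}
Let $s:=L+1$. There are a ball $D:=\B_\rho(\ox)\subset U$, a neighborhood $Q_0$ of $\op$, a number $\ell_0$, and nonexpansive mappings $R_p\colon X\to D$ such that, for $p,q\in Q_0$,
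\begin{align}
&x=R_p(y)\iff y\in T_p(x)+s(x-\ox)&&\mbox{if }x\in\inte D,\label{R1}\\
&\|R_p(y)-R_q(y)\|\le\ell_0\,d(p,q)^\alpha&&\mbox{if }\|y-\ov\|\le1.\label{R2}
\end{align}
\end{Lemma}
\pf Put $K:=\|\ov\|+1+\|f(\ox,\op)\|+2L+s+\sqrt m\,L$. Choose $\rho\in(0,1]$ with $D\subset U$ and $(2K+1)\rho<\nu$, where $\nu$ comes from \eqref{bcq}. Let $Q_0:=\{p\in Q\mid Ld(p,\op)\le\rho/4\}$. For each $p\in Q_0$, BCQ gives a point $x_p$ with
\[
\|x_p-\ox\|\le\rho/4\quad\mbox{and}\quad g_p(x_p)\le\bar g+\rho/4.
\]

{\bf Claim 1.} {\em For every $y\in X$ and $p\in Q_0$, the inclusion
\begin{equation}\label{inc}
y\in f(x,p)+s(x-\ox)+H(x,p)+\partial(g_p+\delta_D)(x)
\end{equation}
has a unique solution $x=R_p(y)\in D$, and $R_p$ is nonexpansive.}

The operator $F(x):=f(x,p)+L(x-\ox)+H(x,p)$ is monotone and bounded on $U$, with nonempty closed convex values. By the continuity of $h(\cdot,p)$, its graph over $U$ is closed under norm convergence of arguments and weak convergence of values.

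Any maximal monotone extension $\widehat F$ agrees with $F$ on $U$. Otherwise there are $x\in U$, $\eta\in\widehat F(x)$, and $z\in X$ with $\la\eta,z\ra>\sup\la F(x),z\ra$. For large $k$ choose $\eta_k\in F(x+z/k)$. Then $\la\eta_k-\eta,z\ra\ge0$, and a subsequence of $(\eta_k)$ converges weakly to an element of $F(x)$. This is a contradiction.

The function $g_p+\delta_D$ is l.s.c., convex, and finite at $x_p$. Its domain lies in $U$, which is contained in the interior of the domain of $\widehat F$. So $A:=\widehat F+\partial(g_p+\delta_D)$ is maximal monotone, and $R_p(y):=(I+A)^{-1}(y+\ox)$ proves the claim. Since $\partial(g_p+\delta_D)=\partial g_p$ on $\inte D$, we also get \eqref{R1}.\smallskip

Now fix $y$ with $\|y-\ov\|\le1$ and distinct $p,q\in Q_0$. Write $d:=d(p,q)\le\rho/(2L)$, $a:=R_p(y)$, and $b:=R_q(y)$. By \eqref{inc},
\begin{equation}\label{dec}
y=f(a,p)+s(a-\ox)+\xi+\zeta=f(b,q)+s(b-\ox)+\tilde\xi+\tilde\zeta
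\end{equation}
with $\xi\in H(a,p)$, $\tilde\xi\in H(b,q)$, $\zeta\in\partial(g_p+\delta_D)(a)$, and $\tilde\zeta\in\partial(g_q+\delta_D)(b)$. By the choice of $K$ we have $\|\zeta\|,\|\tilde\zeta\|\le K$. For the same reason, $g_{\op}$ has a subgradient at $\ox$ of norm at most $K$. The constants $K_1,K_2,K_3$ below do not depend on $y,p,q$.\smallskip

{\bf Claim 2.} {\em We have $\la\zeta-\tilde\zeta,a-b\ra\ge-K_2d$.}

First we check that $|g_p(a)-\bar g|\le\nu$. The upper bound follows from $g_p(a)\le g_p(x_p)+2K\rho$. If $g_p(a)<\bar g-\nu$, then \eqref{bcq} with $\tau=\bar g-\nu$ gives $x'\in\B_{2\rho}(\ox)$ with $g_{\op}(x')\le\bar g-\nu+\rho$. This contradicts $g_{\op}(x')\ge\bar g-2K\rho$.

Hence \eqref{bcq} provides $a'$ with $\|a'-a\|\le Ld$ and $g_q(a')\le g_p(a)+Ld$. Put $\theta:=2Ld/\rho\le1$ and $a'':=(1-\theta)a'+\theta x_q$. Then $a''\in D$, because $(1-\theta)(\rho+Ld)+\theta\rho/4\le\rho$. Moreover,
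\[
\|a''-a\|\le Ld+2\rho\theta\le K_1d,\qquad g_q(a'')\le g_p(a)+Ld+2\nu\theta\le g_p(a)+K_1d.
\]
The subgradient inequality for $\tilde\zeta$ at the test point $a''$ now gives
\[
g_p(a)\ge g_q(b)+\la\tilde\zeta,a-b\ra-(1+K)K_1d.
\]
Exchange the roles of $(a,p)$ and $(b,q)$ and add the two inequalities. This proves the claim.\smallskip

Finally, subtract the two expressions in \eqref{dec} and take the inner product with $a-b$. Use (A1), Claim~2, and \eqref{cr2} with $\kk=0$, $\ve=Ld$, and $w=d^{2/(3+\gamma)}$. Since $d\le1$ and $\alpha\le\frac12$, we obtain
\[
\|a-b\|^2\le K_3\big(d^\alpha\|a-b\|+d^{2\alpha}\big),
\]
which implies \eqref{R2}.\ep

\noindent{\bf Proof of Theorem~\ref{main}.} Each $T_p$ is hypomonotone by (A1)--(A3). By \eqref{R1} and the continuity of $R_p$, its graph is locally closed over $\inte D$ when $p\in Q_0$. Implication (i)$\Rightarrow$(ii) is trivial. For (ii)$\Rightarrow$(iii), take $p_1=p_2=p$ in \eqref{fsineq} and apply Proposition~\ref{MNprop}(ii) at each point of $\gph T_p$ near $(\ox,\ov)$.

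Assume (iii). Since $R_{\op}(\ov)=\ox$, Lemma~\ref{res} gives
\begin{equation}\label{near}
\|R_p(y)-\ox\|\le\|y-\ov\|+\ell_0\,d(p,\op)^\alpha.
\end{equation}
Choose an open ball $Y$ around $\ov$ of radius $r<1$ and a neighborhood $Q_1\subset Q_0$ of $\op$ with the following property. For $(y,p)\in Y\times Q_1$, the point $u=R_p(y)$ lies in $\inte D$, and $(u,p,y-s(u-\ox))$ lies in an open neighborhood on which \eqref{pd} holds. By Proposition~\ref{MNprop}(i), every $y\in Y$ has a neighborhood on which
\begin{equation}\label{coco}
\la y_1-y_2,R_p(y_1)-R_p(y_2)\ra\ge(\kk+s)\|R_p(y_1)-R_p(y_2)\|^2.
\end{equation}
By \eqref{refl}, the mapping $I-2(\kk+s)R_p$ is locally nonexpansive on $Y$. As $Y$ is convex, this mapping is nonexpansive on $Y$, and so \eqref{coco} holds for all $y_1,y_2\in Y$.

Fix $\rho_1\in(0,\rho)$ with $s\rho_1<r/2$. For $\|v-\ov\|<r/2$ and $p\in Q_1$, the mapping $x\mapsto R_p(v+s(x-\ox))$ is Lipschitzian on $\B_{\rho_1}(\ox)$ with constant $\theta:=s/(s+\kk)<1$. By \eqref{near}, it maps this ball into its interior when $(v,p)$ is close to $(\ov,\op)$. By \eqref{R1}, its unique fixed point $\vt(v,p)$ defines a single-valued localization of $S$. From \eqref{R2} and \eqref{coco} we get
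\begin{gather*}
\|\vt(v,p)-\vt(v,q)\|\le\ell_0(1-\theta)^{-1}d(p,q)^\alpha,\\
\la v_1-v_2,\vt(v_1,p)-\vt(v_2,p)\ra\ge\kk\|\vt(v_1,p)-\vt(v_2,p)\|^2.
\end{gather*}
Together with \eqref{refl} and the triangle inequality, these give \eqref{fsineq} with $\ell=2\kk\ell_0/(1-\theta)$.\ep

\section{Sharpness of the H\"older Exponents}

In this section $f=0$, $g=0$, and $X=\R\times\R$ unless stated otherwise. We use the diagonal unit vector and the orthonormal coordinates
\[
e:=\frac{(1,1)}{\sqrt2},\qquad t:=\frac{x_1+x_2}{\sqrt2},\qquad n:=\frac{x_1-x_2}{\sqrt2}.
\]
The families in the next three theorems share the property that
\begin{equation}\label{U}
H(\cdot,p)\mbox{ is maximal monotone and $\tfrac12$-monotone on $\R^2$ for every }p.
\end{equation}
Hence $v\in H(x,p)$ always has a unique solution $\vt(v,p)$. By Proposition~\ref{MNprop}(ii), the coderivative condition \eqref{pd} holds with $\kk=\frac12$ at every point of every graph.

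\begin{Theorem}{\bf (the exponent $1/3$ is attained).}\label{third}
There are locally Lipschitzian functions $h_1,h_2\colon\R^2\times[0,1]\to\R$, strongly convex in $x$ with modulus $\frac12$ and Lipschitzian in $p$ uniformly in $x$, such that \eqref{U} holds, $\vt(0,0)=0$, and
\[
\vt(0,p)=c\,p\sin(p^{-2})\,e\quad\mbox{for }p>0,
\]
where $c>0$ is a constant. Moreover, there is a strictly decreasing sequence $p_k\to0$ with
\begin{equation}\label{low}
\|\vt(0,p_k)-\vt(0,p_{k+1})\|\ge\tfrac c2\,|p_k-p_{k+1}|^{1/3}.
\end{equation}
Thus $\ox=0$ is fully stable of order $1/3$ at $(\ov,\op)=(0,0)$, and of no higher order.
\end{Theorem}

For $\gamma>0$ we prove more than sharpness: the solution map can be prescribed within the H\"older class.

\begin{Theorem}{\bf (realization of H\"older functions).}\label{real}
Let $0<\gamma\le1$ and $\alpha:=(1+\gamma)/(3+\gamma)$. Let $P$ be any metric space, and let $\ph\colon P\to\R$ be bounded and $\alpha$-H\"older continuous. Then there are $h_1,h_2\colon\R^2\times P\to\R$ satisfying \eqref{U} such that
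\[
\vt(0,p)=\ph(p)\,e\quad\mbox{for all }p\in P.
\]
Both functions are strongly convex in $x$ with modulus $\frac12$ and $4$-Lipschitzian in $p$. Their gradients in $x$ are bounded and $\gamma$-H\"older continuous on bounded sets, uniformly in $p$.
\end{Theorem}

These families satisfy (A1)--(A4). The choice $\ph(p)=p^\alpha$ on $[0,1]$ shows that the order in Theorem~\ref{main} cannot be raised for any $\gamma\in(0,1]$.

The third theorem shows that it is not enough to impose on each $h_i$ the assumptions that \cite{MN} imposes on $g$.

\begin{Theorem}{\bf (no modulus for extended-real-valued potentials).}\label{none}
Let $\omega\colon(0,\infty)\to(0,\infty)$ satisfy $\omega(r)\to0$ as $r\downarrow0$. There are l.s.c.\ functions $h_1,h_2\colon\R^2\times[0,1]\to(-\infty,\infty]$ with the following properties. Each is convex in $x$, satisfies BCQ at $(0,0)$, and is parametrically continuously prox-regular there for $0$. Furthermore, \eqref{U} holds, $\vt(0,0)=0$, and
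\[
\limsup_{p,q\to0,\ p\ne q}\frac{\|\vt(0,p)-\vt(0,q)\|}{\omega(|p-q|)}=\infty.
\]
\end{Theorem}

All three constructions use the standard splitting of a two-player game into a common part and a zero-sum part:
\begin{equation}\label{ans}
h_1:=\tfrac12\|x\|^2+W-u,\qquad h_2:=\tfrac12\|x\|^2+W+u.
\end{equation}
If $W$ and $u$ are differentiable, the field $F:=(\partial h_1/\partial x_1,\partial h_2/\partial x_2)$ has the $(t,n)$-components
\begin{equation}\label{F}
F=\big(t+W_t-u_n,\ n+W_n-u_t\big),
\end{equation}
where subscripts denote partial derivatives. The derivatives of $u$ appear in exchanged positions, so a variation of $u$ across the diagonal produces a force along it.

\begin{Lemma}{\bf (curvature absorbs shear).}\label{shear}
Let $W,u\in{\cal C}^1(\R^2)$ have locally Lipschitzian gradients off the line $n=0$. Suppose that, almost everywhere,
\begin{equation}\label{sh}
|u_{tt}|\le\tfrac18,\quad|u_{tn}|\le\tfrac18,\quad\la\nabla^2W\,z,z\ra\ge u_{nn}^2\,b^2
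\quad\mbox{for all $z$ with $(t,n)$-components }(a,b).
\end{equation}
Then both functions in \eqref{ans} are strongly convex with modulus $\frac12$, and $H=F$ is maximal monotone and $\frac12$-monotone.
\end{Lemma}
\pf Almost everywhere we have
\[
\la\nabla F\,z,z\ra=\|z\|^2+\la\nabla^2W\,z,z\ra-u_{tn}\|z\|^2-(u_{tt}+u_{nn})ab.
\]
Since $|u_{nn}ab|\le u_{nn}^2b^2+a^2/4$, this is at least $(1-\frac18-\frac1{16}-\frac14)\|z\|^2\ge\frac12\|z\|^2$. Similarly, $|u_{nn}|\le u_{nn}^2+\frac14$ gives
\[
|\la\nabla^2u\,z,z\ra|\le\tfrac14\|z\|^2+\big(u_{nn}^2+\tfrac14\big)b^2,
\]
and hence $\la\nabla^2h_i\,z,z\ra\ge\frac12\|z\|^2$.

The mappings $F$, $\nabla h_1$, and $\nabla h_2$ are locally Lipschitzian on the two open half-planes $\pm n>0$, so they are $\frac12$-monotone on each of them. By continuity the same holds on the closed half-planes. Splitting a segment where it crosses $n=0$ extends this to $\R^2$. Finally, $F$ is maximal monotone because it is continuous.\ep

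Fix a ${\cal C}^\infty$ function $\chi$ with compact support in $(-2,2)\times(-1,1)$ that equals $1$ near $[-1,1]\times\{0\}$. Put $\Psi(a,b):=c\,b\,\chi(a,b)$, where $c\in(0,1]$ is so small that $\Psi$ and its partial derivatives of orders one and two are bounded in absolute value by $\frac18$. This $c$ is the constant in Theorem~\ref{third}.

\begin{Lemma}{\bf (moving the equilibrium along a valley).}\label{block}
Let $0<w\le\delta$, $|\sigma|\le1$, and $\lambda\ge\delta^2/w^2$. Let $W$ be convex with a Lipschitzian gradient, and suppose that $W=\lambda n^2/2$ on the rectangle $|t|\le2\delta$, $|n|\le w$. Put
\begin{equation}\label{u}
u:=\sigma\delta w\,\Psi(t/\delta,n/w).
\end{equation}
Then the conclusions of Lemma~{\rm\ref{shear}} hold, and the unique zero of $H$ is $c\sigma\delta e$.
\end{Lemma}
\pf We have $|u_{tt}|\le w/(8\delta)$, $|u_{tn}|\le\frac18$, and $|u_{nn}|\le\delta/w\le\sqrt\lambda$. Since $u$ vanishes outside the rectangle, \eqref{sh} holds. At $(t,n)=(c\sigma\delta,0)$ we have $\nabla W=0$, $u_t=0$, and $u_n=c\sigma\delta$. So \eqref{F} vanishes there.\ep

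\noindent{\bf Proof of Theorem~\ref{third}.} Define $h_1,h_2$ by \eqref{ans} with
\begin{align*}
W(x,p)&:=\max_{|a|+|b|\le1}\Big\{at+bn-2p|a|-\frac{p^2}2(a^2+b^2)\Big\},\\
u(x,p)&:=p^3\sin(p^{-2})\,\Psi(t/p,n/p^2)\ \mbox{ for }p>0,\qquad u(x,0):=0.
\end{align*}
The function $W$ is convex and $1$-Lipschitzian in $x$, and it is $3$-Lipschitzian in $p$. We have $|u|\le p^3$ and $\|\nabla_xu\|\le p$. For $p>0$ and $(a,b):=(t/p,n/p^2)$,
\[
\frac{\partial u}{\partial p}=\big(3p^2\sin(p^{-2})-2\cos(p^{-2})\big)\Psi(a,b)-p^2\sin(p^{-2})\big(a\Psi_a(a,b)+2b\Psi_b(a,b)\big).
\]
This is bounded because $\Psi$ has compact support. The asserted Lipschitz properties follow.

Let $p>0$. Then $W(\cdot,p)$ is the conjugate of a strongly convex function, so its gradient is Lipschitzian. If $|t|\le2p$ and $|n|\le p^2$, the maximum is attained at $(a,b)=(0,n/p^2)$ and equals $n^2/(2p^2)$. Thus Lemma~\ref{block} applies with
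\[
\delta=p,\qquad w=p^2,\qquad\lambda=p^{-2},\qquad\sigma=\sin(p^{-2}).
\]
It gives strong convexity, \eqref{U}, and the formula for $\vt(0,p)$.

For $p=0$ we have $W=\max\{|t|,|n|\}=(|x_1|+|x_2|)/\sqrt2$. Hence $h_1=h_2$ is strongly convex and {\em separable}, so $H(\cdot,0)$ is its full subdifferential. This gives \eqref{U} at $p=0$ and $\vt(0,0)=0$.

Finally, let $p_k:=(\pi/2+k\pi)^{-1/2}$. Then $\|\vt(0,p_k)-\vt(0,p_{k+1})\|\ge cp_k$, while $p_k-p_{k+1}\le\frac\pi2p_k^3$. This proves \eqref{low}. Full stability of order $1/3$ follows from Theorem~\ref{main}.\ep

\noindent{\bf Proof of Theorem~\ref{real}.} We split $\ph$ into Lipschitzian pieces and place each piece in a strip of its own width. The constants $K_j$ below do not depend on $k$, $p$, or $x$.

Let $K_0$ be a H\"older constant of $\ph$. For $k\ge0$, the Pasch--Hausdorff envelope
\[
\ph_k(p):=\inf_{q\in P}\{\ph(q)+2^kd(p,q)\}
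\]
is $2^k$-Lipschitzian. Since $\alpha/(1-\alpha)=(1+\gamma)/2$, it satisfies
\[
0\le\ph-\ph_k\le\sup_{r\ge0}\{K_0r^\alpha-2^kr\}\le K_12^{-k(1+\gamma)/2}.
\]
Put $c_0:=\ph_0$ and $c_k:=\ph_k-\ph_{k-1}$ for $k\ge1$. Then $\ph=\sum_kc_k$, each $c_k$ is $2^{k+1}$-Lipschitzian, and $|c_k|\le K_22^{-k(1+\gamma)/2}$.

Choose $\psi\in{\cal C}^\infty(\R)$ with $\psi(r)=r$ for $|r|\le\frac12$, $\psi(r)=0$ for $|r|\ge1$, and $|\psi(r)|\le|r|$ everywhere. Define
\[
u(x,p):=\sum_{k=0}^\infty c_k(p)\,2^{-k}\psi(2^kn).
\]
This series and its termwise derivative in $n$ converge uniformly. So $u(\cdot,p)\in{\cal C}^1$, its gradient is bounded uniformly in $p$, and $u_n=\ph(p)$ on the line $n=0$. On that line $u=0$, while off it
\[
|u(x,p)-u(x,q)|\le\sum_{k:\ 2^k|n|<1}2^{k+1}|n|\,d(p,q)\le4\,d(p,q).
\]
Off the line the sum is locally finite. A term contributes to $u_{nn}$ only if $\frac12<2^k|n|<1$, which holds for at most one $k$. Therefore
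\begin{equation}\label{unn}
|u_{nn}|\le K_3|n|^{(\gamma-1)/2}\ \mbox{ for }0<|n|<1,\qquad u_{nn}=0\ \mbox{ for }|n|\ge1.
\end{equation}
Take $W:=K_4|n|^{1+\gamma}$ with $K_4\gamma(1+\gamma)\ge K_3^2$. Then $W_{nn}\ge u_{nn}^2$ for $n\ne0$, and neither $W$ nor $u$ depends on $t$. So Lemma~\ref{shear} applies to \eqref{ans}, and \eqref{F} vanishes at $(t,n)=(\ph(p),0)$.

By \eqref{unn}, both $|u_{nn}|$ and $W_{nn}$ are bounded by a constant times $|n|^{\gamma-1}$. The integral of the latter function over an interval of length $l$ is at most $2l^\gamma/\gamma$. This gives the H\"older continuity of the gradients.\ep

\noindent{\bf Proof of Theorem~\ref{none}.} For $k\ge1$ put $p_k:=2^{-k}$, and choose $q_k\in(p_{k+1},p_k)$ with $\omega(p_k-q_k)\le p_k/k$. Take a ${\cal C}^1$ function $\sigma\colon(0,1]\to[0,1]$ with $\sigma(p_k)=1$ and $\sigma(q_k)=0$. Define
\[
w(p):=\int_0^p\frac{dr}{1+\max_{[r,1]}|\sigma'|},\qquad\mu(p):=\sigma(p)\,p\,w(p),\qquad\mu(0):=0.
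\]
Then $w$ is $1$-Lipschitzian, and for $p>0$ we have $0<w(p)\le p$ and $w(p)|\sigma'(p)|\le1$. Hence $\mu$ is $3$-Lipschitzian.

Let $G(a,b):=\max\{|a|-2,0\}^2+b^2/2$. For $z=(a,b)$, let $D_pz$ be the point with coordinates $t=pa$ and $n=w(p)b$. For $p>0$ define $h_1,h_2$ by \eqref{ans} with
\[
W(D_pz,p):=G(z),\qquad u(D_pz,p):=\mu(p)\Psi(z),
\]
and put $h_1(\cdot,0)=h_2(\cdot,0):=\delta_{\{0\}}$.

For $p>0$, Lemma~\ref{block} applies with $\delta=p$, $w=w(p)$, and $\lambda=w(p)^{-2}$. For $p=0$, the graph of $H$ is $\{0\}\times\R^2$. This proves convexity in $x$, property \eqref{U}, and $\vt(0,0)=0$. It also gives $\vt(0,p)=c\sigma(p)p\,e$ for $p>0$, so that
\[
\|\vt(0,p_k)-\vt(0,q_k)\|=cp_k\ge ck\,\omega(p_k-q_k).
\]

It remains to check the assumptions on each potential. We have $h_i(0,p)=0$ and $h_i(x,p)\ge-p$. Also $h_i(x,p)\to\infty$ as $(x,p)\to(x_0,0)$ with $x_0\ne0$. Thus $h_i$ is l.s.c. If $\zeta\in\partial_xh_i(x,p)$, then $-p\le h_i(x,p)\le\la\zeta,x\ra$, which gives parametric continuous prox-regularity.

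To verify BCQ, let $h_i(x,p)\le1$ and $q\in[0,1]$. If $p=0$, then $x=0$ and we take $x':=0$. If $p>0$, write $x=D_pz$. Then $G(z)\le9/8$, so $\|z\|\le4$. The point $x':=D_qz$ satisfies
\[
\|x'-x\|\le4|p-q|,\qquad h_i(x',q)\le h_i(x,p)+17|p-q|.
\]
For $q>0$ the second inequality holds because the term $G(z)$ is unchanged, and for $q=0$ it follows from $h_i(x,p)\ge-p$. This proves \eqref{bcq}.\ep

The last example shows that Theorem~\ref{global} has the right dependence on $M$ and $B$, and that its exponent $1/4$ is attained.

\begin{Example}{\bf (sharpness of the uniform estimates).}\label{quarter}\rm
Let $0<w\le\delta$ and $\lambda:=\delta^2/w^2$. Put
\[
W:=\lambda n^2/2\ \mbox{ for }|n|\le w,\qquad W:=\lambda(w|n|-w^2/2)\ \mbox{ for }|n|>w.
\]
Consider the two systems given by \eqref{ans} and \eqref{u} with $\sigma=0$ and $\sigma=1$. By Lemma~\ref{block} they are $\frac12$-monotone, with equilibria $0$ and $c\delta e$. They satisfy \eqref{eps} with $\ve=\delta w$.

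{\bf(a)} On $C=[-\delta,\delta]^2$ we have $|\partial h_i/\partial x_i|\le3\lambda w$ and, almost everywhere, $|\partial^2h_i/\partial x_i^2|\le2\lambda$. A second difference with step $r>0$ is therefore at most
\[
\min\{2\lambda r^2,6\lambda wr\}\le6\lambda w^{1-\gamma}r^{1+\gamma}.
\]
So Theorem~\ref{global} applies with $M=6\delta^2w^{-1-\gamma}$ and $B=6\delta^3/w$. The right-hand sides of \eqref{est1} and \eqref{est2} are then at most $16\delta$, while the equilibria are $c\delta$ apart. Both estimates are thus attained up to an absolute factor, and their square-root terms become negligible as $w/\delta\to0$. Independent copies of the pair show that the factor $\sqrt m$ is also needed.

{\bf(b)} The exponent $1/4$ occurs on fixed sets as well, namely under the magnitude constraints considered in \cite[Section~5]{MN}. Let
\[
X_i:=L^2(0,1),\qquad C_i:=\{x_i\in X_i\mid|x_i|\le1\mbox{ a.e.}\},\qquad i=1,2.
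\]
For $\delta\in(0,1]$, let $e_\delta$ be the unit vector equal to $1/\delta$ on $(0,\delta^2)$ and to $0$ elsewhere. Then $|\la x_i,e_\delta\ra|\le\delta$ on $C_i$. Take $w:=\delta^3$, and in \eqref{ans} evaluate $W$ and $u$ at $(\la x_1,e_\delta\ra,\la x_2,e_\delta\ra)$.

The resulting field is the direct sum of the planar field and the identity on the orthogonal complement. So both systems are $\frac12$-monotone on $C$. Their potentials satisfy $|h_i|\le1+\sqrt2+\frac18<3$ on $C$ and differ by at most $\ve=\delta^4$. Their equilibria are $0$ and $(c\delta/\sqrt2)(e_\delta,e_\delta)\in C$, which are $c\,\ve^{1/4}$ apart.
\end{Example}

\section{Stability under Linear Relations among the Potentials}

Requiring $h$ to take values in a subspace $\Lambda\subset\R^m$ gives familiar classes of games. For example, $\Lambda=\R(1,\dots,1)$ gives games with a common cost, and $\Lambda=(1,\dots,1)^\perp$ gives zero-sum games. We determine which of these classes obey the square-root law. Subspaces that force some potential to vanish identically are excluded.

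\begin{Theorem}{\bf (the square-root law requires a single potential).}\label{dich}
Let $\Lambda$ be a subspace of $\R^m$ contained in no coordinate hyperplane.

{\bf(i)} Suppose that $\dim\Lambda=1$ and $\kk>0$. Let $h,\tilde h\colon C\to\Lambda$ be $\kk$-monotone systems satisfying \eqref{eps}. If $v\in H(a)\cap\widetilde H(b)$, then $\|a-b\|\le(2\ve/\kk)^{1/2}$.

{\bf(ii)} Suppose that $\dim\Lambda\ge2$. Then there is a locally Lipschitzian mapping $h\colon\R^m\times[0,1]\to\Lambda$, Lipschitzian in $p$ uniformly in $x$, such that every $h(\cdot,p)$ is a $\frac12$-monotone system and the equilibria satisfy \eqref{low}.
\end{Theorem}
\pf To prove (i), write $h_i=\beta_i\ph$ and $\tilde h_i=\beta_i\tilde\ph$, where all $\beta_i\ne0$ and $\max_i|\beta_i|=1$. Then $|\ph-\tilde\ph|\le\ve$. After subtracting $\sum_i\la v_i,x_i\ra/\beta_i$ from both functions, we may assume that $v=0$. Put $z:=b-a$ and $J:=\{i\mid\beta_i>0\}$. Write $x=(x_+,x_-)$ for the blocks in $J$ and outside $J$.

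For $\tau\in[0,1]^J$ define $\phi(\tau):=\ph\big((a_i+\tau_iz_i)_{i\in J},a_-\big)$. This function is continuous and separately convex, so it is locally Lipschitzian in the open cube. At its points of differentiability, the $\kk$-monotonicity of $H$ and the inclusion $0\in H(a)$ give
\[
\sum_{i\in J}\beta_i\tau_i\frac{\partial\phi}{\partial\tau_i}(\tau)\ge\kk\sum_{i\in J}\tau_i^2\|z_i\|^2.
\]
The left-hand side is the derivative of $\phi$ along the curves $\tau_i(r)=\tau_i^0\exp(\beta_ir)$, $r\le0$. In logarithmic coordinates these curves are parallel half-lines. By the theorems of Rademacher and Fubini, we may therefore integrate along them for almost every $\tau^0\in(0,1)^J$. Doing so and letting $\tau^0\to(1,\dots,1)$ yields
\[
\ph(b_+,a_-)-\ph(a)\ge\kk\sum_{i\in J}\frac{\|z_i\|^2}{2\beta_i}\ge\frac\kk2\|z_+\|^2.
\]
The same argument for $-\ph$ and the remaining blocks gives $\ph(a)-\ph(a_+,b_-)\ge\frac\kk2\|z_-\|^2$. Add these inequalities, and repeat the reasoning for $\tilde\ph$ at $b$:
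\[
\ph(b_+,a_-)-\ph(a_+,b_-)\ge\frac\kk2\|z\|^2,\qquad
\tilde\ph(a_+,b_-)-\tilde\ph(b_+,a_-)\ge\frac\kk2\|z\|^2.
\]
Their sum shows that $\kk\|z\|^2\le2\ve$.

To prove (ii), renumber the coordinates so that $\Lambda$ projects onto the plane of the first two. Choose $\beta^1,\beta^2\in\Lambda$ whose first two coordinates are $(1,0)$ and $(0,1)$, respectively. For $k\ge3$ choose $\beta^k\in\Lambda$ whose $k$th coordinate is $1$. Let $h_1^0,h_2^0$ be the functions from Theorem~\ref{third}, and put
\[
h(x,p):=h_1^0(x_1,x_2,p)\beta^1+h_2^0(x_1,x_2,p)\beta^2+\frac12\sum_{k=3}^mx_k^2\beta^k.
\]
Up to terms independent of $x_i$, the component $h_i$ equals $h_i^0$ for $i\le2$ and $x_i^2/2$ for $i\ge3$. So $H(\cdot,p)$ is the direct sum of the operator from Theorem~\ref{third} and the identity, and (ii) follows.\ep

In particular, the square-root law holds for strongly monotone zero-sum games with two players. With three or more players and Lipschitzian costs, the sharp exponent for such games is $1/3$.

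\end{document}
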